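# On Convex Regularizers without Spurious Stationary Points in Expected Reward Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an expected reward minus a convex function of the policy parameter. In a tabular Markov decision process (MDP) with a fully supported initial distribution and no regularizer, every stationary point is globally optimal. We ask which convex regularizers preserve this property in every MDP, and call them *benign*. We characterize them and determine how fast they must grow. For softmax policies on $N\ge3$ states, nonconstant real-valued benign regularizers exist, but each grows at least like a tower of $N$ exponentials in the size of the logits. An explicit construction attains this height. The obstruction is already present on bounded sets, and a tower of height proportional to $N$ remains necessary for every fixed discount factor. For the direct parameterization, every real-valued benign regularizer is constant.

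## 1 Introduction

Policy optimization in reinforcement learning is often combined with a penalty on the parameter, such as weight decay, an $\ell_1$ norm or a logarithmic barrier. This leads to the problem

$$\max_{\theta\in\mathbb R^n}\ \mathcal F(\theta):=\mathcal J(\theta)-\mathcal G(\theta),\tag{1}$$

where $\mathcal J$ is the expected reward of a policy $\pi_\theta$ and $\mathcal G$ is closed, proper and convex. Liang and Yang (2024) analyze stochastic proximal gradient methods for (1). They reach an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples, or $O(\epsilon^{-3})$ with variance reduction. They observe that a gradient domination inequality would turn these results into global guarantees, and they leave global convergence open.

For tabular MDPs with $\mathcal G=0$, gradient domination is well understood (Agarwal et al., 2021). Subtracting a convex function may look harmless. However, $\mathcal J$ is linear in the occupancy measure, while $\mathcal G$ is convex in $\theta$, and the change of variables between the two depends on the environment. Since $\mathcal G$ is chosen before the environment is known, we ask:

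> *For which convex regularizers is every stationary point of (1) globally optimal, whatever the transitions and rewards?*

Write $\exp_k$ for the $k$-fold iterate of the exponential, with $\exp_0$ the identity, and let $N$ be the number of states. Our contributions are the following.

- We show that a regularizer is benign exactly when it is convex in the occupancy measure of every environment (Theorem 3.2).
- We construct a real-valued convex regularizer for which (1) has exactly one stationary point in every MDP. It is bounded by $\exp_N(O(1+\|\theta\|_\infty))$ (Theorem 4.1).
- We prove that the height $N$ is optimal for $N\ge3$ (Theorem 5.5 and Corollary 5.6). For example, suppose that changing one logit by $1$ raises a benign penalty by $1$. Then changing one logit by at most $12$ raises it by at least $\exp_N(5)$. With three states, this exceeds $10^{10^{64}}$.
- We prove that a tower of height $\Omega(N)$ is still necessary when the discount factor is fixed and the logits lie in an arbitrarily small fixed box (Theorem 5.7).

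Section 2 reviews related work, and Section 3 gives the setting and the characterization. Section 4 presents the construction, and Section 5 the lower bounds. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Related Work

**Global optimality of policy gradient methods.** Agarwal et al. (2021), Mei et al. (2020) and Bhandari and Russo (2024) give conditions under which stationarity implies optimality. Zhang et al. (2020) and Fatkhullin et al. (2024) obtain such guarantees from hidden convexity. The sufficiency part of Theorem 3.2 is their argument. Li et al. (2021) show that unregularized softmax policy gradient can take exponential time. Their bound concerns one algorithm, whereas ours concerns the objective.

**Regularized MDPs.** The global results of Mei et al. (2020), Lan (2023) and Zhan et al. (2023) charge the penalty at each visit to a state; see also Neu et al. (2017). Such a penalty is weighted by the unknown visitation distribution, so in (1) it belongs to $\mathcal J$. For a general penalty on the parameter, Pham et al. (2020) and Liang and Yang (2024) prove stationarity. For the logarithmic barrier, Agarwal et al. (2021) show that stationary points are nearly optimal for the *unregularized* problem when the weight is small. We know of no earlier result that determines which parameter penalties preserve global optimality for (1) itself.

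**Rectangularity.** For robust MDPs, the existence of uniformly optimal policies for all rewards is equivalent to rectangularity of the uncertainty set; see Grand-Clément (2026). Kitamura et al. (2026) give counterexamples and sufficient conditions for subgradient dominance in that setting. We also quantify over all rewards, but our object is a function of the policy.

**Convexification.** Making a function with convex sublevel sets convex by a steep increasing transformation is a classical problem (Fenchel, 1953; Kannai, 1977). We use this idea once per state, for all environments simultaneously. The necessity part of Theorem 3.2 is a version of the subdifferential characterization of convexity (Correa et al., 1992), for which we give a direct proof.

## 3 Preliminary

Fix finite sets $S$ and $A$ with $|S|=N$ and $|A|\ge2$, and a reference action $a_0$. We use the softmax policy

$$\pi_\theta(a|s)\propto e^{\theta_{s,a}},\qquad \theta_{s,a_0}:=0,$$

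so that $n=N(|A|-1)$. Other parameterizations are discussed in Remark 5.8.

An *environment* consists of a transition kernel $P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support. The horizon is infinite. The occupancy measure is

$$\mu_\theta(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a),$$

and $d_\theta$ denotes its state marginal. For a reward $R\in\mathbb R^{S\times A}$, we set $\mathcal J(\theta):=\langle R,\mu_\theta\rangle$.

We use two standard facts. First, $\theta\mapsto\mu_\theta$ is a smooth bijection onto the convex set of strictly positive solutions of

$$\sum_a\mu(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s|s',a')\mu(s',a'),\qquad s\in S.\tag{2}$$

Its inverse is $\theta(\mu)_{s,a}=\log(\mu(s,a)/\mu(s,a_0))$; see Puterman (1994, Section 6.9).

Second, $d_\theta$ is the stationary distribution of the positive matrix

$$Q(s,s')=\sum_a\pi_\theta(a|s)\big[(1-\gamma)\rho(s')+\gamma P(s'|s,a)\big].$$

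The Markov chain tree theorem (Anantharam and Tsoucas, 1989) gives

$$d_\theta(s)=\frac{W_s}{\sum_{s'}W_{s'}},\tag{3}$$

where $W_s$ is the sum, over spanning trees directed toward $s$, of the product of the entries of $Q$ on the edges. Thus $W_s$ is a polynomial in the policy with nonnegative coefficients, and each monomial has exactly one factor $\pi_\theta(\cdot|s')$ for every $s'\ne s$. This yields relative perturbation bounds that do not depend on the environment, as in O'Cinneide (1993).

Following Liang and Yang (2024), we call $\theta$ *stationary* if $0\in-\nabla\mathcal J(\theta)+\partial\mathcal G(\theta)$.

**Definition 3.1.** A closed proper convex function $\mathcal G$ is *$\gamma$-benign* if, for every environment with discount factor $\gamma$ and every reward, all stationary points of (1) are global maximizers. It is *benign* if it is $\gamma$-benign for every $\gamma\in(0,1)$.

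Allowing all rewards is equivalent to allowing rewards in $[0,1]$ and every positive weight in front of $\mathcal G$.

**Theorem 3.2.** *Fix an environment and a closed proper convex function $\mathcal G$. The following are equivalent.*

1. *For every reward, every stationary point of (1) is a global maximizer.*
2. *The function $\mu\mapsto\mathcal G(\theta(\mu))$ is convex on the positive solutions of (2).*
3. *For every reward and all $\theta,\theta'\in\operatorname{dom}\mathcal G$,*
$$\mathcal F(\theta')-\mathcal F(\theta)\le\sqrt n\,e^{4N\|\theta'-\theta\|_\infty}\operatorname{dist}\big(0,-\nabla\mathcal J(\theta)+\partial\mathcal G(\theta)\big).$$

The proof is in Appendix A.1.

**Example 3.3 (Box constraints).** The constraints $|\theta_{s,a}|\le r$ are linear in $\mu$, so their indicator function is benign.

**Remark 3.4 (Global convergence).** If $\mathcal G$ is benign and has bounded domain, statement 3 turns $\epsilon$-stationarity into $O(\epsilon)$-optimality, with a constant independent of the environment. Conversely, the gradient domination inequality proposed by Liang and Yang (2024) forces stationary points to be optimal. It can therefore hold in all MDPs only if $\mathcal G$ is benign.

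## 4 A benign regularizer

We now construct a benign regularizer that is finite everywhere. Start from the logarithmic barrier of a single state,

$$y_s(\theta):=-\sum_{a\in A}\log\pi_\theta(a|s)>1.$$

Set $K:=33N$, $E_1(y):=Ky$ and $E_{k+1}(y):=\exp(2E_k(y))$. For an ordering $(s_1,\dots,s_N)$ of the states, define

$$g_0:=0,\qquad g_k:=\exp\big(E_k(y_{s_k})+g_{k-1}\big),\quad k=1,\dots,N.$$

The regularizer is

$$\mathcal G^\star(\theta):=\max_{(s_1,\dots,s_N)}g_N(\theta).\tag{4}$$

**Theorem 4.1.** *The function $\mathcal G^\star$ is real-valued, convex and coercive, and it is strictly convex in the occupancy measure of every environment. Hence, for every environment and reward, (1) with $\mathcal G=\mathcal G^\star$ has exactly one stationary point, which is its global maximizer. Moreover,*

$$\mathcal G^\star(\theta)\le\exp_N\Big(1+66N|A|\big(\log|A|+2\|\theta\|_\infty\big)\Big).$$

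The proof is in Appendix A.2. Along a segment of occupancy measures, a change of policy in one state alters the weights of the other states and creates negative cross terms. Each exponential in (4) supplies a square, and these $N$ squares absorb the cross terms. The next section shows that all $N$ levels are needed.

## 5 Lower bounds via flat sublevel sets

The lower bound is an induction on the number of states. The boundary of a sublevel set is the graph of a function of one state fewer, and this function inherits the relevant convexity properties. By induction it is extremely flat near the center. Flat sublevel sets in turn force exponential growth across them, at a rate inversely proportional to their deviation from flatness.

We first isolate the convexity properties. Fix an integer $b\ge1$ and a number $\xi\in(0,1/2]$. For index sets $I'\subseteq I$, we identify $\mathbb R^{I'}$ with the subspace of $\mathbb R^I$ on which the other coordinates vanish.

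**Definition 5.1.** Choose signs $\sigma\in\{\pm1\}^I$, an index $j\in I$, and a possibly empty set $C\subseteq I\setminus\{j\}$ with $|C|\le b$. The associated *chart* is the bijection $\chi:\mathbb R^I\to(0,\infty)^I$ given by

$$\chi(x)_s=\begin{cases}e^{\sigma_sx_s},&s\notin C,\\ e^{\sigma_jx_j+\sigma_sx_s},&s\in C.\end{cases}$$

A function $f:\mathbb R^I\to\mathbb R\cup\{+\infty\}$ is *admissible* if $f\circ\chi^{-1}$ is convex for every chart.

Restrictions of admissible functions to coordinate subspaces are admissible.

To relate this notion to MDPs, fix $\bar\theta\in\operatorname{dom}\mathcal G$, an action $a^*\ne a_0$ and $\beta\in(0,\gamma)$. On the slice $\theta=\bar\theta+\sum_st_se_{s,a^*}$, use the coordinates

$$x_s:=\psi_\beta\big(\pi_\theta(a^*|s)\big)-\psi_\beta\big(\pi_{\bar\theta}(a^*|s)\big),\qquad \psi_\beta(p):=\log\frac{1-\beta+\beta p}{1-\beta p}.\tag{5}$$

Each $x_s$ is a function of $t_s$ with derivative in $(0,1]$. As $\beta\to1$, it converges to $t_s$ uniformly on compact sets. Define $f(x):=\mathcal G(\theta)-\mathcal G(\bar\theta)$ on the range of these coordinates, and $f:=+\infty$ elsewhere.

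**Lemma 5.2.** *If $\mathcal G$ is $\gamma$-benign, then the sublevel sets of $f$ are convex in every chart. Moreover, for every $l\in S$, the restriction of $f$ to $\mathbb R^{S\setminus\{l\}}$ is admissible.*

The proof is in Appendix A.3. Now partition the coordinates into $m$ blocks of size $b$. For a function with $f(0)=0$, put

$$M_f(r):=\max_{\text{blocks }B}\ \sup\{f(x):x\in\mathbb R^B,\ \|x\|_\infty\le r\}.$$

Let $H(m,r,T)$ denote the following statement: every admissible $f$ on $m$ blocks with $f(0)=0$ satisfies

$$f(te_i)\le M_f(r)/T\qquad\text{for all coordinates }i\text{ and all }|t|\le2\xi.$$

The induction can start from either a large radius or a large block.

**Lemma 5.3.**

*(a) If $b=1$ and $\xi=1/2$, then $H(1,r+2u,e^{2u})$ holds for all $r\ge1$ and $u\ge0$.*

*(b) If $r\ge4\xi$ and $T\ge1$, then $H(1,r,T)$ holds for all sufficiently large $b$.*

Each further block adds one exponential.

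**Lemma 5.4.** *Let $m\ge2$, $r\ge2\xi$ and $U\ge\xi^{-1/2}$, and suppose that $H(m-1,r,U^2)$ holds. Let $f$ be a function on $m$ blocks with $f(0)=0$ such that*

- *its sublevel sets are convex in every chart, and*
- *its restriction to $\mathbb R^{B\cup\{j\}}$ is admissible for every block $B$ and index $j$.*

*Then, with $L:=30/(\xi^2U)$,*

$$M_f(r+L)\ge e^{2U}M_f(r).$$

*In particular, $H(m,r+L,(e^U)^2)$ holds.*

These lemmas are proved in Appendices A.4 and A.5. To state the main result, let

$$M(r):=\max_{1\le i\le n}\ \sup_{|t|\le r}\ \mathcal G(\bar\theta+te_i)-\mathcal G(\bar\theta)$$

be the largest increase of the penalty caused by changing one logit by at most $r$.

**Theorem 5.5.** *Let $N\ge3$, let $\mathcal G$ be benign, and let $\bar\theta\in\operatorname{dom}\mathcal G$. Then, for all $r\ge1$ and $u\ge5$,*

$$M(r+2u+1)\ge\exp_N(u)\,M(r).$$

**Corollary 5.6.** *Let $N\ge3$. Every nonconstant real-valued benign regularizer satisfies*

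$$\max_{\|\theta\|_\infty\le r}\mathcal G(\theta)\ge\exp_N(r/3)$$

*for all sufficiently large $r$. By Theorem 4.1, the least possible growth is therefore $\exp_N(\Theta(r))$ for fixed $S$ and $A$.*

Both proofs are in Appendix A.6. For comparison, at $\bar\theta=0$ the ratio $M(12)/M(1)$ equals $12$ for a norm and $144$ for weight decay. Theorem 5.5 excludes these penalties and the logarithmic barrier, with or without a box constraint of radius at least $12$.

Theorem 5.5 uses discount factors close to one. The next result holds for any discount factor. Let $\operatorname{osc}_r\mathcal G$ be the supremum minus the infimum of $\mathcal G$ on $\{\|\theta\|_\infty\le r\}$.

**Theorem 5.7.** *Fix $\gamma\in(0,1)$, $|A|\ge2$ and $0<r<r'$. There is a constant $c>0$ such that, for every $N$, every $\gamma$-benign regularizer that is finite on $\{\|\theta\|_\infty\le r'\}$ satisfies*

$$\operatorname{osc}_{r'}\mathcal G\ge\exp_{\lfloor cN\rfloor}(1)\,\operatorname{osc}_r\mathcal G.$$

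The proof is in Appendix A.7. It uses only initial distributions that are uniform up to a factor independent of $N$, so poor initial coverage is not the cause of the obstruction.

**Remark 5.8 (Other parameterizations).** Suppose that $\mathcal G$ is closed, proper and convex in the policy itself, and benign for the direct parameterization. The proof that statement 1 implies statement 2 in Theorem 3.2 still applies, with the minimization taken over the compact policy set. The lower bounds use only statement 2, so they hold for $\theta\mapsto\mathcal G(\pi_\theta)$. A closed convex function that is real-valued on the whole policy polytope is continuous and bounded. For $N\ge3$, it is therefore benign only if it is constant. On the other hand, (4) is also convex in the policy and gives a benign barrier.

For softmax policies with all $N|A|$ logits free, a coercive real-valued regularizer reduces to our setting by minimizing over the shifts that leave the policy unchanged.

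## 6 Conclusions

Convex penalties that preserve global optimality of stationary points in every MDP exist. For $N\ge3$ states, the least growth of a nonconstant real-valued one is a tower of exactly $N$ exponentials. A global convergence theory for (1) with ordinary penalties must therefore restrict the environment or the regularization weight, or accept approximate optimality.

Our results have limitations. The nonoptimal stationary points that we obtain may be saddle points, and we do not bound their suboptimality. For a fixed discount factor, we determine the height only up to a constant factor. Finally, (4) shows that the lower bound is sharp, but it is not suitable for computation.

## A Proofs

### A.1 Proof of Theorem 3.2

*1 implies 2.* Let $\theta^0,\theta^1\in\operatorname{dom}\mathcal G$ and $\mu=\alpha\mu_{\theta^0}+(1-\alpha)\mu_{\theta^1}$ with $\alpha\in(0,1)$. Define

$$D(\theta):=\sum_{s,a}\mu(s,a)\log\frac{\mu(s,a)}{\mu_\theta(s,a)}\ge0.$$

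Some entry of $\mu_\theta$ is at most $e^{-\|\theta\|_\infty}$, so $D$ grows at least linearly in $\|\theta\|_\infty$. Since $\mathcal G$ has an affine minorant, $\mathcal G+\lambda_0D$ is bounded below for some $\lambda_0>0$. For $\lambda>\lambda_0$, the function $\mathcal G+\lambda D$ thus has a minimizer $\theta_\lambda$.

The optimality condition $-\lambda\nabla D(\theta_\lambda)\in\partial\mathcal G(\theta_\lambda)$ says that $\theta_\lambda$ is stationary for the reward $R=\lambda\mu/\mu_{\theta_\lambda}$. By statement 1, it is a global maximizer for that reward. Comparing it with $\theta^0$ and $\theta^1$ and averaging gives

$$\alpha\mathcal G(\theta^0)+(1-\alpha)\mathcal G(\theta^1)\ge\mathcal G(\theta_\lambda)+\lambda\Big(\sum_{s,a}\frac{\mu(s,a)^2}{\mu_{\theta_\lambda}(s,a)}-1\Big)\ge\mathcal G(\theta_\lambda)+\lambda D(\theta_\lambda),$$

where we used $\log z\le z-1$. Hence $(\lambda-\lambda_0)D(\theta_\lambda)$ is bounded, so $\mu_{\theta_\lambda}\to\mu$ as $\lambda\to\infty$. Lower semicontinuity yields

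$$\mathcal G(\theta(\mu))\le\alpha\mathcal G(\theta^0)+(1-\alpha)\mathcal G(\theta^1).$$

*2 implies 3.* Let $\theta_t:=\theta((1-t)\mu_\theta+t\mu_{\theta'})$. Its velocity at $t=0$ is

$$v_{s,a}=\frac{\mu_{\theta'}(s,a)}{\mu_\theta(s,a)}-\frac{\mu_{\theta'}(s,a_0)}{\mu_\theta(s,a_0)}.$$

The function $t\mapsto\mathcal F(\theta_t)$ is concave. For every $z\in\partial\mathcal G(\theta)$, the subgradient inequality therefore gives

$$\mathcal F(\theta')-\mathcal F(\theta)\le\lim_{t\downarrow0}\frac{\mathcal F(\theta_t)-\mathcal F(\theta)}t\le\langle\nabla\mathcal J(\theta)-z,v\rangle.$$

Put $\Delta=\|\theta'-\theta\|_\infty$. Every ratio $\pi_{\theta'}(a|s)/\pi_\theta(a|s)$ lies in $[e^{-2\Delta},e^{2\Delta}]$. By (3), every ratio $\mu_{\theta'}(s,a)/\mu_\theta(s,a)$ lies in $(0,e^{4N\Delta}]$. Thus $\|v\|\le\sqrt n\,e^{4N\Delta}$, and statement 3 follows.

*3 implies 1.* The right-hand side vanishes at a stationary point. ∎

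### A.2 Proof of Theorem 4.1

Each $y_s$ is convex and coercive in the logits of state $s$, and each $E_k$ is convex and increasing. Hence $\mathcal G^\star$ is convex and coercive.

*Step 1: maximizing orderings.* For any ordering, let $m_k:=\max_{i\le k}y_{s_i}$ and $Q_k:=g_1\cdots g_{k-1}$, with $Q_1=1$. We claim that

$$g_{k-1}\le Q_k\le\tfrac12E_k(m_k).\tag{6}$$

The first inequality is clear, as is the second for $k=1$. If (6) holds for $k$, write $E=E_k(m_k)$. Since $E\le e^{E/2}$,

$$Q_{k+1}=Q_kg_k\le\tfrac12Ee^{3E/2}\le\tfrac12e^{2E}=\tfrac12E_{k+1}(m_k).$$

This proves (6). It also gives $\mathcal G^\star\le E_{N+1}(\max_sy_s)$. The growth bound follows from $2E_{k+1}+1\le\exp(2E_k+1)$ and $y_s\le|A|(\log|A|+2\|\theta\|_\infty)$.

Now take an ordering that attains the maximum in (4). Rearranging its first $k$ states cannot increase $g_k$, because $g_N$ is strictly increasing in $g_k$. Moving the state with value $m_k$ to position $k$ shows that $E_k(y_{s_k})+g_{k-1}\ge E_k(m_k)$. By (6), $E_k(y_{s_k})\ge Q_k$. Since $E_1'=K$ and $E_k'\ge KE_k$ for $k\ge2$, we obtain

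$$c_k:=E_k'(y_{s_k})\ge KQ_k.\tag{7}$$

*Step 2: derivatives along a segment.* Fix an environment and a nonconstant affine segment of positive occupancy measures. Dots denote derivatives along it. Put

$$u_{s,a}:=\frac{\dot\pi(a|s)}{\pi(a|s)},\qquad \ell_s:=\frac{\dot d(s)}{d(s)},\qquad w_s:=\Big(\sum_au_{s,a}^2\Big)^{1/2}.$$

By (3), $|\ell_s|\le2\sum_{s'}w_{s'}\le2\sqrt N\|w\|$. In particular $w\ne0$, since otherwise $\dot\mu=0$.

Both $\mu$ and $d$ are affine along the segment. The second derivative of $\log\pi(a|s)=\log\mu(s,a)-\log d(s)$ is therefore $-(u_{s,a}+\ell_s)^2+\ell_s^2$. With $V:=4\sqrt N\|w\|$, this gives

$$\ddot y_s=w_s^2-2\ell_s\dot y_s\ge w_s^2-V|\dot y_s|.\tag{8}$$

*Step 3: strict convexity.* Fix a point of the segment and an ordering that is maximizing there. Put

$$z_k:=E_k(y_{s_k}),\qquad \Psi_k:=z_k+g_{k-1},\qquad \Pi_k:=g_k\cdots g_N.$$

Unrolling $\ddot g_k=g_k(\ddot z_k+\ddot g_{k-1}+\dot\Psi_k^2)$ and using (8) and the convexity of $E_k$, we get

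$$\ddot g_N=\sum_k\Pi_k(\ddot z_k+\dot\Psi_k^2)\ge\sum_k\Pi_k\big(c_kw_{s_k}^2-V|\dot z_k|+\dot\Psi_k^2\big).$$

We have $\Pi_k\dot z_k=\Pi_k\dot\Psi_k-\Pi_{k-1}\dot\Psi_{k-1}$, with the last term absent for $k=1$. Hence

$$\sum_k\Pi_k|\dot z_k|\le2\sum_k\Pi_k|\dot\Psi_k|.$$

By (7), $\Pi_kc_k\ge K\Pi_1$. Also $\sum_k\Pi_k\le2\Pi_1$, because every $g_k\ge2$ for $k\ge1$. Using $\dot\Psi_k^2-2V|\dot\Psi_k|\ge-V^2$, we conclude that

$$\ddot g_N\ge K\Pi_1\|w\|^2-2\Pi_1V^2=N\Pi_1\|w\|^2>0.$$

Thus, at each interior point of the segment, $\mathcal G^\star$ is touched from below by a smooth function with positive second derivative. Its difference with an affine function cannot have an interior maximum. Being continuous, it is strictly convex on the segment.

Since $\mathcal J$ is bounded, coercivity gives a maximizer of $\mathcal F$, and strict convexity makes it unique. By Theorem 3.2, there is no other stationary point. ∎

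### A.3 Proof of Lemma 5.2

Fix a chart $(\sigma,j,C)$. We build an environment in which this chart is a projective image of the occupancy measure.

At state $s$, call $a^*$ *looping* if $\sigma_s=1$, and call all the other actions looping if $\sigma_s=-1$. Let $q_s$ be the total probability of the looping actions. Put

$$\kappa:=\frac{\beta(2-\beta)}{1-\beta},\qquad Y_s:=1+\frac{\kappa q_s}{1-\beta q_s}=\frac{e^{\psi_\beta(q_s)}}{1-\beta}.$$

Since $\psi_\beta(1-p)=-\psi_\beta(p)$, the quantity $Y_s$ is a positive constant multiple of $e^{\sigma_sx_s}$.

Let $\rho$ give equal mass to the states other than $j$, and $\max\{1,b\kappa/(\gamma-\beta)\}$ times that mass to $j$. Define the transitions as follows.

- A looping action stays in its state with probability $\beta/\gamma$.
- A looping action at $j$ also moves to each $k\in C$ with probability $\kappa\rho(k)/(\gamma\rho(j))$.
- All remaining probability restarts the process from $\rho$.

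The choice of $\rho$ ensures that the first two items have total probability at most one.

Let $\nu_s:=q_sd(s)$, which is linear in $\mu$. Equation (2) becomes

$$d(s)=\Phi\rho(s)+\beta\nu_s+\mathbf 1_{\{s\in C\}}\,\kappa\frac{\rho(s)}{\rho(j)}\nu_j,\tag{9}$$

where $\Phi>0$ equals $1-\gamma$ plus $\gamma$ times the total restart flow. In particular, $\Phi$ is affine in $\mu$. Solving (9) gives

$$\Phi Y_s=\Phi+\frac{\kappa\nu_s}{\rho(s)}\quad(s\notin C),\qquad \Phi Y_jY_k=\Phi Y_j+\frac{\kappa\nu_k}{\rho(k)}\quad(k\in C).$$

So $\Phi\,\chi(x)$ is also affine in $\mu$.

The slice is defined by fixing the ratios $\mu(s,a)/\mu(s,a_0)$ for $a\ne a^*$, so it is convex in $\mu$. A mixture of two of its occupancy measures with weights $\alpha$ and $1-\alpha$ corresponds, in the chart, to the mixture with weights proportional to $\alpha\Phi^0$ and $(1-\alpha)\Phi^1$. As $\alpha$ varies, this covers the whole segment in the chart. By Theorem 3.2, the sublevel sets of $f$ are convex in the chart.

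For the second assertion, take a chart on $S\setminus\{l\}$. Use the same construction, but make $l$ absorbing and send the remaining probability to $l$. Then (9) holds for $s\ne l$ with the constant $\Phi=1-\gamma$, so the chart itself is affine in $\mu$. Mixtures preserve the condition $x_l=0$, and Theorem 3.2 gives admissibility. ∎

### A.4 Proof of Lemma 5.3

Cubes are boxes in a chart with $C=\emptyset$. Hence the supremum defining $M_f(r)$ is attained at a vertex $rv$, where $v\in\{\pm1\}^B$ for some block $B$. In the chart with signs $v$, we see that $f(tv)$ is a convex function of $e^t$ that vanishes at $t=0$. Consequently,

$$\frac{f(tv)}{e^t-1}\quad\text{and}\quad\frac{M_f(t)}{e^t-1}\quad\text{are nondecreasing for }t>0.\tag{10}$$

*(a)* By (10), $M_f(r+2u)\ge e^{2u}M_f(r)\ge e^{2u}M_f(1)$.

*(b)* We may assume $M_f(r)<\infty$. Set $\delta:=\min\{1,r/(4T)\}$ and $\zeta:=\delta/2$. By (10),

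$$M_f(\delta)\le(\delta/r)M_f(r)\le M_f(r)/(4T).$$

Fix a coordinate $k$ and $|t|\le2\xi\le r/2$. For large $b$, define $\zeta'\in(0,1)$ by

$$\frac12\log\frac{1-\zeta'^2}{1-\zeta^2}=-\frac t{b-1}.$$

Then $\zeta'-\zeta=O(1/b)$. The implied constants here and below depend only on $r$ and $T$.

Start from $x=te_k$ and visit each $j\ne k$ once. At $j$, draw an independent uniform sign $\varepsilon$. Change $x_j$ from $0$ to $\log(1+\varepsilon\zeta)$, and add

$$\log\frac{1+\varepsilon\zeta'}{1+\varepsilon\zeta}$$

to $x_k$. In the chart with positive signs, index $j$ and $C=\{k\}$, the current point is the midpoint of its two possible successors. So the expected value of $f$ does not decrease.

The increments of $x_k$ have mean $-t/(b-1)$ and size $O(1/b)$. Stop if $x_k$ deviates from its mean path by more than $\delta$. By Kolmogorov's inequality, this has probability $O(1/b)$. For large $b$, the stopped process stays in $[-r,r]^b$. If it is never stopped, it ends in $[-\delta,\delta]^b$. Therefore

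$$f(te_k)\le M_f(\delta)+O(1/b)M_f(r)\le M_f(r)/T$$

for all sufficiently large $b$. ∎

### A.5 Proof of Lemma 5.4

We may assume $M_f(r)>0$ and $M_f(r+L)<\infty$. Choose a block $B$ and $v\in\{\pm1\}^B$ with $f(rv)=M_f(r)$, and put $\phi(t):=f(tv)$. As in (10), $\phi$ is a convex function of $e^t$, and it is positive and increasing on $[r,r+L]$. It is therefore also convex in $t$ on that interval. Fix $j\notin B$ and set

$$\eta:=2/U^2\le2\xi,\qquad h:=2\eta/\xi.$$

*Step 1: the sublevel sets are flat.* We claim that

$$f\big(ze_j+(t-\eta)v\big)\le\phi(t)\qquad\text{for }t\in[r,r+L],\ |z|\le2\xi.\tag{11}$$

Fix $t$. For $x$ supported outside $B$, define

$$g(x):=\inf\big\{(1-e^{\tau-t})_+:\ \tau\in\mathbb R,\ f(x+\tau v)\le\phi(t)\big\},$$

with $\inf\emptyset=+\infty$.

Any chart $\chi$ on the remaining $m-1$ blocks extends to all coordinates by using the signs $v$ on $B$. The set

$$\{(\chi(x),e^\tau):f(x+\tau v)\le\phi(t)\}$$

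is a linear section of a sublevel set in the extended chart, so it is convex. Since $(1-e^{\tau-t})_+$ is convex in $e^\tau$, partial minimization shows that $g$ is admissible.

Taking $\tau=t$ gives $g(0)=0$. Since $\phi(t)\ge M_f(r)$, the value $\tau=0$ is feasible on the cube of radius $r$ in each remaining block. Hence $M_g(r)\le1$. The hypothesis $H(m-1,r,U^2)$ now yields

$$g(ze_j)\le U^{-2}=\eta/2<1-e^{-\eta},$$

where we used $\eta\le1$. Thus some $\tau>t-\eta$ is feasible for $x=ze_j$. The value $\tau=0$ is also feasible, the feasible values form an interval, and $t-\eta\ge0$. This proves (11).

*Step 2: flatness forces growth.* For $r+2h\le t\le r+L-h$, consider

$$x^+:=\log(1+\xi)\,e_j+(t+h-\eta)v,\qquad x^-:=\log(1-\xi)\,e_j+\big(t-(1+\xi)h-\eta\big)v.$$

Use the chart with index $j$, $\sigma_j=1$, $C=B$ and signs $v$ on $B$. In this chart, the midpoint of $x^+$ and $x^-$ is $t'v$, where

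$$e^{t'}=e^{t-\eta}\Big(\frac{1+\xi}2e^h+\frac{1-\xi}2e^{-(1+\xi)h}\Big).$$

Jensen's inequality gives $t'\ge t-\eta+\xi(1+\xi)h/2\ge t$, and clearly $t'\le t+h$. Since $|\log(1\pm\xi)|\le2\xi$, admissibility on $\mathbb R^{B\cup\{j\}}$ and (11) give

$$2\phi(t)\le2\phi(t')\le f(x^+)+f(x^-)\le\phi(t+h)+\phi\big(t-(1+\xi)h\big).\tag{12}$$

Let $D_i:=\phi(r+(i+1)h)-\phi(r+ih)$ whenever $(i+1)h\le L$. Apply (12) at $t=r+ih$ with $i\ge2$. By convexity of $\phi$,

$$D_i\ge D_{i-1}+\xi D_{i-2}\ge(1+\xi)D_{i-2}.$$

By (10), $D_0\ge(e^h-1)\phi(r)\ge hM_f(r)$.

We have $L/(2h)=15U/(4\xi)$. Take $q:=\lfloor(L/h-1)/2\rfloor$, so that $q\ge L/(2h)-3/2$. For $\xi\le1/2$,

$$\log(1+\xi)\ge4\xi/5,\qquad(1+\xi)^{3/2}\le2,\qquad h\ge8/U^2.$$

Therefore

$$M_f(r+L)\ge D_{2q}\ge(1+\xi)^qhM_f(r)\ge\frac{4e^{3U}}{U^2}M_f(r)\ge e^{2U}M_f(r).$$

Finally, every admissible $f$ satisfies both conditions of the lemma, and $f(te_i)\le M_f(r)$ for $|t|\le2\xi$. This gives the last assertion. ∎

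### A.6 Proof of Theorem 5.5 and Corollary 5.6

Choose $a^*$ so that a coordinate $(s,a^*)$ attains the maximum in $M(r)$. Choose $\beta<1$ so close to one that the coordinates (5) satisfy $|x_s-t_s|\le0.01$ whenever $|t_s|\le r+2u+1$. Take any $\gamma\in(\beta,1)$, and let $f$ be the function of Lemma 5.2, with $b=1$ and $\xi=1/2$. Since $N\ge3$, any two coordinates omit some state. So $f$ satisfies both conditions of Lemma 5.4.

Define

$$U_i:=\exp_i(u),\qquad r_1:=r+0.01+2u,\qquad r_{i+1}:=r_i+120/U_i.$$

Since $u\ge5$, we have $\sum_{i\ge1}120/U_i<0.9$. Lemma 5.3(a) gives $H(1,r_1,U_1^2)$, and Lemma 5.4 gives $H(i,r_i,U_i^2)$ for all $i$ by induction. Applying Lemma 5.4 to $f$ with $m=N$ yields

$$M(r+2u+1)\ge M_f(r_N)\ge U_N^2M_f(r_{N-1})\ge U_NM(r).$$

This proves the theorem.

If $\mathcal G$ is real-valued and nonconstant, it is nonconstant on some line parallel to a coordinate axis. Hence $M(r_0)>0$ for some $\bar\theta$ and some $r_0\ge1$. For large $r$, apply the theorem at radius $r_0$ with $u=(r-\|\bar\theta\|_\infty-r_0-1)/2$. This gives

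$$\max_{\|\theta\|_\infty\le r}\mathcal G(\theta)\ge\mathcal G(\bar\theta)+\exp_N(u)M(r_0),$$

which exceeds $\exp_N(r/3)$ once $r$ is large enough. ∎

### A.7 Proof of Theorem 5.7

Set $\beta:=\gamma/2$. By compactness, there is $r_1\in(0,1]$, depending only on $\gamma$, $|A|$, $r$ and $r'$, with the following property. For every center with $\|\bar\theta\|_\infty\le r$ and every $a^*$, all points with $\|x\|_\infty\le2r_1$ lie in the range of (5) and correspond to parameters with $\|\theta\|_\infty\le r'$.

Put $\xi:=r_1/4$. Choose $U_1\ge\max\{e,\xi^{-1/2}\}$ so large that the sequence $U_{i+1}:=e^{U_i}$ satisfies

$$\sum_{i\ge1}\frac{30}{\xi^2U_i}\le r_1.$$

By Lemma 5.3(b), choose $b$ so that $H(1,r_1,U_1^2)$ holds. None of these choices depends on $N$. Lemma 5.4 and the monotonicity of $M_f$ give $H(m,2r_1,U_m^2)$ for every $m\ge1$.

Suppose $m:=\lfloor(N-1)/b\rfloor\ge1$. Given a state $s$, choose $m$ disjoint blocks whose union contains $s$. At least one state is left out, so the restriction of $f$ to these blocks is admissible by Lemma 5.2. Since $|x_s|\le|t_s|$, we obtain

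$$\mathcal G(\bar\theta+te_{s,a^*})-\mathcal G(\bar\theta)\le U_m^{-2}\operatorname{osc}_{r'}\mathcal G$$

for all $\|\bar\theta\|_\infty\le r$, all coordinates $(s,a^*)$ and all $|t|\le2\xi$.

Any two points of $\{\|\theta\|_\infty\le r\}$ are joined within that box by at most $n\lceil r/\xi\rceil$ such moves. Hence

$$\operatorname{osc}_r\mathcal G\le n\lceil r/\xi\rceil\,U_m^{-2}\operatorname{osc}_{r'}\mathcal G.$$

For all $N$ above a constant $N_0$, we have $U_m\ge n\lceil r/\xi\rceil$ and $m\ge N/(2b)$. Since $U_m\ge\exp_m(1)$, the claim holds for these $N$ with any $c\le1/(2b)$. Choose also $c<1/N_0$. Then $\lfloor cN\rfloor=0$ for $N\le N_0$, and the claim reduces to $\operatorname{osc}_{r'}\mathcal G\ge\operatorname{osc}_r\mathcal G$. ∎
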